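# The Root Degree of Exact Bregman Projections onto the Simplex

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how large a polynomial equation one must solve to compute exactly a Bregman projection onto the simplex in dimension $d$, when the divergence is induced by a real-analytic potential $\phi$. Algorithms may also use exact arithmetic, comparisons, exponentials, logarithms and special functions defined by quadratures, with no limit on running time. We determine the answer for every such potential, up to factors depending only on $\phi$. Either no degree suffices, in all dimensions $d\ge4$ with at most one exception, or the least sufficient degree is $\Theta(d^\beta a^d)$, where $a$ is the number of complex branches of $\phi'$ and $\beta\in\{0,\frac12,1\}$. Both cases, and the exponent $\beta$, are characterized explicitly. For example, the Tsallis divergences of order $3/2$, $1/2$ and $3$ require degrees $\Theta(1)$, $\Theta(d)$ and $\Theta(2^d)$.**

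## I. Introduction

Each iteration of mirror descent on the simplex computes a Bregman projection. For divergences induced by a potential $\phi$ in the sense of Audibert et al. [1], Krichene, Krichene and Bayen [13] reduce this step to one scalar equation. They solve it approximately by bisection, and exactly for the potentials $e^{u-1}-\epsilon$. Their paper ends by suggesting that other classes of divergences may admit efficient projection algorithms too.

Some exact algorithms are known. The Euclidean projection requires a linear equation [6]. The Tsallis projection of order $3/2$ requires a quadratic one, as shown by Peters et al. [15], who remark that other orders may have no exact algorithm. Recent solvers treat general orders iteratively [9]. We know of no published lower bound for the problem.

Galois theory has given lower bounds for geometric optimization (Bajaj [2]) and for graph drawing (Bannister et al. [3]). As in [3], we let an algorithm solve polynomial equations and measure their degree. Degrees of order $2^d$ and $\sqrt d\,2^d$ are known for two particular equations resembling ours, those of multifocal ellipses [14] and cyclic polygons [8].

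In this article, we find the required degree for every real-analytic potential, without assuming that the potential is algebraic or elementary. Section II gives the model and the main theorem. In Section III, we show that exact algorithms in two dimensions $d\ge4$ force the graph of $\phi$ onto an algebraic curve in a product of two one-dimensional groups. This uses Liouville's method of examining the last transcendental step of a formula, see Rosenlicht [16]. In Section IV, we count the complex solutions of the projection equation and show that their Galois group has a large symmetric quotient. There we follow the standard plan of proving double transitivity and finding a transposition, see Harris [11] and Esterov [7].

## II. Exact projections and root degree

### A. The projection problem

*Definition 1:* Let $I=(u_-,u_+)$ with $-\infty\le u_-<u_+<\infty$. An analytic potential is a real-analytic bijection $\phi:I\to(0,1)$ with $\phi'>0$. We set $\phi(u)=0$ for $u\le u_-$, and $\phi(u_+)=1$.

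The distance-generating function is $\sum_i\int_1^{x_i}\phi^{-1}$. For an iterate $\bar x$ and a scaled gradient $\bar g$, put $y_i=\phi^{-1}(\bar x_i)-\bar g_i$. The optimality conditions [13, Proposition 2] read

$$x_i^\star=\phi(y_i+\nu^\star),\qquad \sum_{i=1}^d\phi(y_i+\nu^\star)=1. \tag{1}$$

Our problem is to compute $x^\star$ from $y\in\mathbb R^d$. The solution is unique, and $\nu^\star+\max_i y_i\in[\phi^{-1}(1/d),u_+]$. An $\omega$-potential enters (1) only through its restriction to $\phi^{-1}((0,1))$, so all analytic $\omega$-potentials are covered.

### B. Model of computation

On a connected open subset of $\mathbb R^n$, let $\mathcal M$ be the field of quotients of complex-valued real-analytic functions. A subfield is *differential* if it is stable under partial derivatives. The next notion is classical, see [12].

*Definition 2:* A $k$-tower is a chain $\mathbb C=K_0\subset\dots\subset K_N\subset\mathcal M$ with $K_j=K_{j-1}(\theta_j)$, where for each $j$ one of the following holds:

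- the entries of $\nabla\theta_j$ lie in $K_{j-1}$;
- the entries of $\nabla\theta_j/\theta_j$ lie in $K_{j-1}$;
- $\theta_j$ is algebraic of degree at most $k$ over $K_{j-1}$.

An element of a $k$-tower is called $k$-closed.

Each $K_j$ is differential. Exponentials, logarithms, real powers, trigonometric functions and their inverses, and the error function are all $4$-closed.

A *$k$-algorithm* is a program on real registers that halts on every input. It may use constants, arithmetic, comparisons, and finitely many fixed analytic $k$-closed functions on intervals. It may also list, in lexicographic order, the complex roots of a nonzero polynomial of degree at most $k$.

The *root degree* $\kappa_\phi(d)$ is the least $k\ge4$ for which a $k$-algorithm solves (1) in dimension $d$, or $\infty$ if there is none. We start at $4$ because radicals are already available.

### C. Main result

*Definition 3:* The potential $\phi$ is of algebraic type if $z(u)$ and $X(\phi(u))$ are algebraically dependent over $\mathbb C$ for some

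$$z(u)\in\{u,\ e^{\lambda u}\},\qquad X(x)\in\{x,\ e^{\mu x},\ \wp(x)\},$$

where $\lambda,\mu\in\mathbb C\setminus\{0\}$ and $\wp$ is a Weierstrass elliptic function.

In this case $\phi'$ is algebraic over $\mathbb C(z)$, so $\phi$ continues analytically along all paths in $\mathbb C$ that avoid a discrete set $\Sigma$. Let $a$ be the number of branches of $\phi'$. Let $\Lambda$ be the group of constants $c$ for which $\phi+c$ is a branch of $\phi$. Call $\phi$ *pole-free* if every branch stays bounded as $u$ approaches a point of $\Sigma$ along a segment. Set

$$\beta=\begin{cases}0&\text{if $\phi$ is pole-free and }\Lambda=0,\\ \frac12&\text{if $\phi$ is pole-free, $\Lambda\cong\mathbb Z$, and the branches of $\phi'$ sum to }0,\\ 1&\text{otherwise.}\end{cases}$$

*Theorem 1:* Let $\phi$ be an analytic potential.

(i) If $\phi$ is not of algebraic type, then $\kappa_\phi(d)=\infty$ for all $d\ge4$, with at most one exception.

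(ii) If $\phi$ is of algebraic type, then $\kappa_\phi(d)=\Theta(d^\beta a^d)$, with constants depending on $\phi$.

*Corollary 1:* Allow roots of any degree $k$, at a cost between $k$ and a polynomial in $k$, and charge unit cost for other operations. For an analytic potential, (1) can be solved exactly in time polynomial in $d$ if and only if $\phi=R(z)$ or $\phi=c\log R(z)$, with $R$ rational and $z$ as in Definition 3.

*Example 1:* The Tsallis potential of order $\alpha\ne1$ is $((\alpha-1)u)^{1/(\alpha-1)}$. Below, $a/m$ is a positive fraction in lowest terms.

| Potential | Root degree |
|---|---|
| Polynomial in $u$, or in $e^{\pm\lambda u}$ | $\Theta(1)$ |
| $\ln(1+e^u)$ | $\Theta(d)$ |
| Tsallis, $\alpha=1+a/m$ | $\Theta(a^d)$ |
| Inverse of $e^x-e^{-(a-1)x}$, $a\ge2$ | $\Theta(\sqrt d\,a^d)$ |
| Tsallis, $\alpha=1-a/m$ | $\Theta(d\,a^d)$ |
| $\int_0^u(1+s^4)^{-1/2}\,\mathrm ds$ | $\Theta(d\,2^d)$ |
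| Tsallis, $\alpha$ irrational | case (i) |

In the fourth row, $\rho=e^\phi$ solves $\rho^a-u\rho^{a-1}=1$, whose roots have constant product. In the last row, $\phi'$ has infinitely many branches.

### D. Preliminaries

Write $w=\phi'$ and $r=w'/w$. If $r$ is constant, then $\phi$ is affine in $u$ or in some $e^{\lambda u}$. Then (1) reduces to a linear equation on each support, and the theorem holds with $a=1$, $\beta=0$. We assume from now on that $r$ is not constant.

On the connected manifold $M=\{u\in I^d:\sum_i\phi(u_i)=1\}$, use the coordinates $t_i=u_i-u_d$ for $i<d$, and put $t_d=0$. The input $y=t$ has $\nu^\star=u_d$. Write $x_i=\phi(u_i)$, $w_i=w(u_i)$, $r_i=r(u_i)$, $z_i=z(u_i)$ and $W=\sum_i w_i$. The vectors $\nabla u_i-\nabla u_j$ are constant, and

$$\sum_i w_i\nabla u_i=0 \tag{2}$$

is the only linear relation among the $\nabla u_i$. So a differential field containing $\mathbb C$ and the entries of $\nabla u_d$ contains every $w_i/w_j$. For $d\ge3$ it also contains every $r_i$, since $\nabla\ln(w_i/w_j)=r_i\nabla u_i-r_j\nabla u_j$.

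*Proposition 1:* If $d\ge3$ and $\kappa_\phi(d)\le k<\infty$, then $u_d$ is $k$-closed on some ball in $M$.

*Proof:* Run the algorithm on $y=t$. Before each operation, shrink the ball so that the result is analytic, or the comparison has a constant outcome. Choose each ball with its closure inside the preceding one. The run ends, since otherwise a common point of the balls would be a non-halting input. By the chain rule, all registers are $k$-closed, including the $x_i$.

The vectors $\nabla x_1,\nabla x_d$ are independent, and $\nabla x_1/w_1-\nabla x_d/w_d=\nabla t_1$. Solving this linear system shows that $w_d$ is $k$-closed. Hence so are the entries of $\nabla u_d=\nabla x_d/w_d$, and so is $u_d$. ∎

*Proposition 2:* Let $B,B'\subset\mathbb C^n$ be closed analytic hypersurfaces with no common component. The fiber product of connected coverings of $\mathbb C^n\setminus B$ and $\mathbb C^n\setminus B'$ is connected.

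*Proof:* The fundamental group of $\mathbb C^n\setminus B$ is generated by small loops around smooth points of $B$, joined to the base point. These can be chosen to avoid $B'$ and to be contractible in its complement. The same holds with $B,B'$ exchanged. Thus the sheets of either covering can be permuted transitively while those of the other stay fixed. ∎

## III. Finite root degree forces algebraic type

In this section, $d\ge4$ and $u_d$ is $k$-closed on a ball, for some finite $k$.

### A. The last transcendental step

A *step* consists of differential fields $\mathbb C\subset L'\subset L$, both algebraically closed in $\mathcal M$, and an element $\theta\in L\setminus L'$. We require that $L$ be algebraic over $L'(\theta)$, and that $\nabla\theta$ or $\nabla\theta/\theta$ have entries in $L'$.

Suppose finitely many $k$-closed functions are not all algebraic over a differential field $K\supset\mathbb C$. Then there is a step with $K\subset L'$ such that they all lie in $L$, but not all in $L'$. Indeed, adjoin the generators of a tower to $K$ until the functions first become algebraic, and take relative algebraic closures.

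Let $D$ be the derivation of $L$ that vanishes on $L'$, with $D\theta=1$ in the first case and $D\theta=\theta$ in the second. Its kernel is $L'$. It commutes with $\nabla$, as one checks on $L'$ and on $\theta$. The homomorphism $T=\exp(sD):L\to L[[s]]$ fixes $L'$ and sends $\theta$ to $\theta+s$ or $\theta e^s$. Put $\sigma=s$ or $\sigma=e^s-1$, respectively. Then

$$Tg\text{ is algebraic over }L(\sigma)\text{ for all }g\in L. \tag{3}$$

We also use the following *continuation principle*. A diagonal line is a line in the direction $(1,\dots,1)$. Suppose two analytic functions on $I^n$ satisfy a nonzero polynomial relation of bounded degree on the diagonal line through each point of a nonempty open set. Then they do so on every diagonal line, because the Wronskian of their monomials in this direction vanishes identically.

*Proposition 3:* Consider a step such that $\nabla u_d$ has entries in $L$ and $D\nabla u_d\notin\operatorname{span}(\nabla u_i,\nabla u_j)$, where $i\ne j$. Let $f$ be analytic on $I^2$ with $f(u_i,u_j)\in L$. Then, for all $b,c\in I$, the function $\tau\mapsto f(b+\tau,c+\tau)$ is algebraic over $\mathbb C(r(b+\tau))$, with a relation of bounded degree.

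*Proof:* Let $P=\{g\in L:\nabla g\in\operatorname{span}(\nabla u_i,\nabla u_j)\}$. This field is algebraically closed in $L$. Its elements are locally functions of $\rho=r_i$ and $h=u_i-u_j$, and it is stable under $\partial_\rho$ and $\partial_h$.

Put $\delta=D\rho$. Applying $D$ to $\nabla\rho=r'(u_i)\nabla u_i$, and using $D\nabla u_i=D\nabla u_d$, shows that $\delta\notin P$. So $\delta$ is transcendental over $P$.

For $g\in P$, define $Eg=Dg-\delta\,\partial_\rho g$. Apply $D$ to $\nabla g=\partial_\rho g\,\nabla\rho+\partial_hg\,\nabla h$. As $\nabla h$ is constant, this gives

$$\nabla Eg=(E\partial_\rho g)\nabla\rho+(E\partial_hg)\nabla h.$$

Thus $E$ is a derivation of $P$ that commutes with $\partial_\rho$. Let $\Phi_g(s,\tau)=\exp(sE+\tau\partial_\rho)g\in P[[s,\tau]]$ and $\tau(s)=T\rho-\rho$. Then

$$Tg=\Phi_g(s,\tau(s)).$$

Indeed, as families indexed by $g\in P$, both sides solve $Y_g'=Y_{Eg}+(T\delta)Y_{\partial_\rho g}$ with $Y_g(0)=g$, and this determines all coefficients.

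Extend $\delta$ to a transcendence basis of $L$ over $P$. Let $D'$ be the derivation $\partial/\partial\delta$ for this basis. The homomorphism $\exp(\eta D'):L\to L[[\eta]]$ fixes $P$, and its values are algebraic over $L(\eta)$. Applied to coefficients, it sends $\tau(s)$ to a series $\tilde\tau=(\delta+\eta)s+O(s^2)$, and $Tg$ to $\Phi_g(s,\tilde\tau)$. By (3), the three series $\sigma$, $\tilde\tau$, $\Phi_g(s,\tilde\tau)$ are algebraic over $L(\sigma,\eta)$. Hence they are algebraically dependent over $L$.

The substitution $\tau\mapsto\tilde\tau$ is injective on $L[[s,\tau]]$, because a lowest homogeneous part $Q$ of degree $n$ gives the leading term $s^nQ(1,\delta+\eta)\ne0$. Therefore $\sigma,\tau,\Phi_g$ satisfy a nonzero polynomial relation over $L$. Remove any factor $\sigma$ and set $s=0$. We obtain a nonzero relation over $L$ between $\tau$ and $\exp(\tau\partial_\rho)g$.

For $g=f(u_i,u_j)$, the latter is the Taylor series of $f$ along a diagonal line, in the coordinate $\rho$. Evaluating the coefficients at generic points of the ball proves the claim for an open set of pairs $(b,c)$. The continuation principle gives the rest. ∎

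### B. The form of the derivative

We use two classical theorems.

- An analytic function of two variables that is algebraic in each variable separately is algebraic [5, Chapter IX].
- (Weierstrass) Let $f$ be a nonconstant analytic germ at $0$, with $f(b+c)$ algebraic over $\mathbb C(f(b),f(c))$. Then $f$ is algebraic over $\mathbb C(u)$, some $\mathbb C(e^{\lambda u})$, or some $\mathbb C(\wp(u))$. See [10], and [4] for the passage from germs to global functions.

*Proposition 4:* There are $z\in\{u,e^{\lambda u}\}$ and $\alpha\in\mathbb C$ such that $r$ and $e^{-\alpha u}w$ are algebraic over $\mathbb C(z)$.

*Proof:* The vector $\nabla u_d$ is not constant, since $w_1/w_2$ is not. Choose a step that contains its entries and has $D\nabla u_d\ne0$. The three planes spanned by pairs among $\nabla u_1,\nabla u_2,\nabla u_3$ meet only in $0$, so Proposition 3 applies to some pair. We use it with $f(b,c)=r(c)$ and with $f(b,c)=w(c)/w(b)$.

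Translate so that $0\in I$ and $r'(0)\ne0$. For small $b$, both $r(u+b)$ and $w(u+b)/w(u)$ are algebraic over $\mathbb C(r(u))$. The Wronskian argument extends this to complex $b$. By symmetry, $r(b+c)$ is separately algebraic in $r(b)$ and $r(c)$. The two theorems then make $r$ algebraic over $\mathbb C(z)$, where $z$ is $u$, $e^{\lambda u}$ or $\wp$.

Suppose $z=\wp$. Then $p=\wp(t_1)$ is algebraic over $\mathbb C(r_1,r_d)$, so it lies in a tower. Take a step with $p\in L\setminus L'$, and let $q=\wp'(t_1)$. Since $\nabla(Dp/q)=D(\nabla p/q)=0$, the quotient $Dp/q$ is a nonzero constant. Thus, in the function field $L'(p,q,\theta)$ over $L'$, the regular differential $\mathrm dp/q$ is a nonzero constant multiple of $\mathrm d\theta$ or $\mathrm d\theta/\theta$. Both of these have poles, a contradiction.

Now $r$ and $w$ continue analytically off a discrete set $\Sigma$. Choose a small $b$ with $\Sigma\cap(\Sigma-b)=\emptyset$. By Proposition 2, every quotient of a branch of $w(u+b)$ by a branch of $w(u)$ is a branch of one function algebraic over $\mathbb C(z)$. Hence $w$ has finitely many branches, say $n$. Their ratios are algebraic over $\mathbb C(z)$, and their singularities on $\Sigma$ are algebraic.

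The product $\Pi$ of these branches is therefore meromorphic on $\mathbb C$, and $w^n/\Pi$ is algebraic over $\mathbb C(z)$. The meromorphic function $\Pi'/\Pi$ is also algebraic over $\mathbb C(z)$. It is thus rational in $z$, after dividing $\lambda$ by an integer if necessary. So $\Pi=R(z)e^g$, with $R$ rational and $g'$ a polynomial in $u$ or a Laurent polynomial in $e^{\lambda u}$.

For all small $b$, the function $e^{g(u+b)-g(u)}$ is entire, zero-free and algebraic over $\mathbb C(z)$. Hence $g'(u+b)-g'(u)$ is zero in the polynomial case and constant in the Laurent case. In both cases $g'$ is constant, which proves the claim. ∎

### C. Proof of Theorem 1(i)

If $e^{\alpha u}$ is algebraic over $\mathbb C(z)$, take $\alpha=0$. Let $K$ be the field generated over $\mathbb C$ by all $z(t_i)$ and $e^{\alpha t_i}$.

Consider any step with $K(z_d)\subset L$ such that $Dz(t_i)=0$ and $De^{\alpha t_i}=c_ie^{\alpha t_i}$ for constants $c_i$. Put $\delta=Dz_d/z'(u_d)$. Then $D\nabla u_i=\nabla\delta$, and $Dg(u_i)=g'(u_i)\delta$ whenever $g$ is algebraic over $\mathbb C(z)$. The functions $\tilde w_i=e^{-\alpha u_d}w_i$ lie in $L$ and satisfy $D\tilde w_i=\tilde w_i\,(c_i+(r_i-\alpha)\delta)$. Applying $D$ to $\sum_i\tilde w_i\nabla u_i=0$ and using (2) gives

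$$W\delta+\sum_ic_ix_i=\text{constant}. \tag{4}$$

Also, since $r_3\ne r_d$,

$$\nabla W=\sum_{i<d}w_i(r_i-r_d)\nabla u_i\notin\operatorname{span}(\nabla u_1,\nabla u_2). \tag{5}$$

*Case 1: $z_d$ is transcendental over $K$.* Take a step with $K\subset L'$ and $z_d\in L\setminus L'$. By (4), $W\delta=c$ is a nonzero constant. So $W$, and with it $w_1$, lies in $L$. By (5), Proposition 3 applies and shows that $w$ is algebraic over $\mathbb C(z)$.

Define $\tau(s)$ by $\tau(0)=0$ and $\tau'=T\delta$. Comparing coefficients as before gives $Tg(u_i)=g(u_i+\tau(s))$ for all $g$ algebraic over $\mathbb C(z)$. Integrating $TW\cdot T\delta=c$ yields

$$\sum_i\phi(u_i+\tau(s))=1+cs.$$

By (3) applied to $z_d$, the functions $z(u_d)$ and $X(\sum_i\phi(u_i))$ are algebraically dependent, with bounded degree, on an open family of diagonal lines in $I^d$. Here $X(x)$ is $x$ or $e^{x/c}$. By continuation, they are dependent on the line $u_1=\dots=u_d$. Thus $\phi$ is of algebraic type.

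*Case 2: $z_d$ is algebraic over $K$, and $\alpha=0$.* Then $z_1,\dots,z_d$ satisfy a nonzero polynomial relation on $M$. Let $f(b)=z(\phi^{-1}(1/d+b))$. Set $x_4,\dots,x_d$ equal to $1/d$ one at a time, first removing any factor $z_j-f(0)$ from the relation. We obtain a nonzero relation among $f(b)$, $f(c)$, $f(-b-c)$. One more such specialization relates $f(b)$ and $f(-b)$. So Weierstrass's theorem applies to $f$, and $\phi$ is of algebraic type.

*Case 3: $z_d$ is algebraic over $K$, and $\alpha\ne0$.* Here $w$ is transcendental over $\mathbb C(z)$, and the $2(d-1)$ nonconstant generators of $K$ are algebraically independent. Take $\theta=e^{\alpha t_1}$. Let $L$ be the algebraic closure of $K$ in $\mathcal M$, and $L'$ that of the field generated by the other generators.

By (4), $\delta=(b-x_1)/W$ for a constant $b$, so Proposition 3 applies by (5). Since $(x_1-b)/w_1=-\delta W/w_1\in L$, the function $g=(\phi-b)/w$ is algebraic over $\mathbb C(z)$. Hence

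$$1-db=\sum_iw_i\,g(u_i)\in w_1L.$$

If $db\ne1$, then $w_1\in L$, and Proposition 3 makes $w$ algebraic over $\mathbb C(z)$, which is false. So $(\phi-1/d)/w$ is algebraic over $\mathbb C(r)$, while $w$ is not. By subtraction, this holds for at most one $d$. Together with Proposition 1, the three cases prove (i). ∎

## IV. The root degree of potentials of algebraic type

### A. The curve of a potential

Let $\Lambda_1,\Lambda_2$ be the period groups of $z$ and $X$. Each $G_l=\mathbb C/\Lambda_l$ is an algebraic group: the additive group, the multiplicative group, or an elliptic curve. The graph of $\phi$ lies on an irreducible algebraic curve in $G_1\times G_2$, with coordinates $(u,x)$. Let $\bar{\mathcal C}$ be its smooth projective model.

The *ends* are $z=\infty$ and, if $z$ is exponential, $z=0$. Remove from $\bar{\mathcal C}$ the fibers over the ends and over finitely many points of $G_1$. We choose these so that the remaining curve $\mathcal C$ is embedded in $G_1\times G_2$ and unramified over $G_1$, with $w$ and $r'$ finite and nonzero on it. Let $\Sigma\subset\mathbb C$ be the preimage of the removed points of $G_1$.

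*Proposition 5:* One can choose $z,X$ so that the preimage of $\mathcal C$ in $\mathbb C^2$ is connected and $\Lambda_2=\Lambda$. Then $\mathcal C$ has $a$ sheets over $G_1$, and they carry distinct branches of $w$.

*Proof:* Suppose the image of $\pi_1(\mathcal C)$ in $\Lambda_1\times\Lambda_2$ has infinite index. Then some nontrivial combination $c_1\mathrm du+c_2\mathrm dx+c_3\mathrm d\bar x$ is exact on $\mathcal C$. Here $c_l=0$ if $\Lambda_l=0$ (for $l=1,2$), and $c_3=0$ unless $G_2$ is elliptic. This form has at most simple poles, and exactness makes their residues vanish. It is then an exact harmonic form on $\bar{\mathcal C}$, hence zero. This makes $w$ constant, a contradiction.

So the index $n$ is finite. Replacing both period groups by their $n$-fold multiples makes the map on fundamental groups surjective. The preimage of $\mathcal C$ is then connected, and consists of the graphs of all branches of $\phi$. Thus $\Lambda_2\subset\Lambda$, with finite index since there are finitely many sheets. Replacing $\Lambda_2$ by $\Lambda$ preserves the preimage, and identifies two sheets exactly when their derivatives agree. ∎

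Fix this choice, and define

$$H=\Big\{p\in\mathcal C^d:\sum_ix(p_i)=1\text{ in }G_2\Big\}.$$

This is a smooth hypersurface on which $\sum_iw_i\,\mathrm du_i=0$. The differences $t_i=u_i-u_d$ map it to $Y=G_1^{d-1}$. Call the points of a generic fiber *solutions*, and let $N_d$ be their number. For generic real $t$ in the range of $M$, the real solution of (1) is one of them. So $z_d$ is algebraic of degree at most $N_d$ over $\mathbb C(Y)=\mathbb C(z(t_1),\dots,z(t_{d-1}))$.

### B. Counting solutions

*Proposition 6:* $N_d=\Theta(d^\beta a^d)$.

*Proof:* Fix a generic $t$ near $0$. The tuples $p$ with $u(p_i)=u+t_i$ form a curve with $a^d$ sheets over the $z$-line, one for each choice of $d$ sheets of $\mathcal C$. On its smooth completion, consider $F=\sum_ix(p_i)$ as a map to the completion of $G_2$. It is nonconstant on each component, since $\mathrm dF/\mathrm du$ varies with $t_1$.

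The sets $\Sigma-t_i$ are pairwise disjoint. Above their points, $F$ either lies outside $G_2$ or varies with $t$, so $F\ne1$ there. The solutions are simple, by generic smoothness. Hence $N_d$ equals $\deg F$ minus the multiplicity of $F=1$ above the ends.

At an end, expand each sheet as a Puiseux series in $\zeta=1/z$ or $\zeta=z$. Multiplicities are sums of orders in $\zeta$ over the sheets. If $F-1$ vanishes to some order on a sheet for generic $t$, then $\partial F/\partial t_1=w(p_1)$ vanishes to at least that order. These orders are therefore bounded independently of $d$. So the loss is at most a constant times the number of sheets on which $F\to1$. In particular it is $O(a^d)$.

*Elliptic $G_2$.* The degree of $F$ is $\int|\mathrm dF|^2$ divided by the area of $G_2$. The trace of $\mathrm dx$ to the $z$-line is a holomorphic form, hence zero. The cross terms therefore cancel on summing over sheets, and $\deg F=d\,a^{d-1}\deg x$.

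*Multiplicative $G_2$.* Let $n_0$ count the zeros and poles of $e^{\mu x}$ above $G_1$, with multiplicity. For each end, let $S_d$ be the sum of $d$ independent copies of the order of $e^{\mu x}$ on a uniformly random sheet. Counting zeros and poles of $e^{\mu F}$ gives

$$2\deg F=d\,a^{d-1}n_0+a^d\sum_{\text{ends}}\mathbb E|S_d|.$$

This is $\Theta(da^d)$ if $n_0>0$ or if some mean order is nonzero. Otherwise all mean orders vanish, but not all orders do, and it is $\Theta(\sqrt d\,a^d)$.

When $n_0=0$, the product of the branches of $e^{\mu x}$ is $cz^m$, with $m=0$ if $z=u$. The mean orders vanish exactly when $m=0$, that is, when the branches of $w$ sum to zero. This agrees with the definition of $\beta$.

*Additive $G_2$.* Let $n_0$ count the poles of $x$ above $G_1$. Then $\deg F=d\,a^{d-1}n_0+O(a^d)$, which settles the case $n_0>0$.

Suppose $n_0=0$. At an end, let $q\ge0$ be the largest pole order of $x$. Let $S_d$ now be the sum of $d$ independent copies of the coefficient of $\zeta^{-q}$ on a random sheet. If $q>0$, then $F$ has a pole of order $q$ for generic $t$ whenever $S_d\ne0$. If $q=0$, then $F\to S_d$.

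The probability that $S_d=0$ in the first case, or $S_d=1$ in the second, tends to zero. This is immediate for constant summands and follows from the central limit theorem otherwise. Thus the loss is $o(a^d)$. Some end has $q>0$, so $\deg F=\Theta(a^d)$. ∎

### C. The monodromy group

Moving $t$ along loops permutes the solutions. Two solutions $p,p'$ have a *shift* $h=u(p_i')-u(p_i)\in G_1$, which does not depend on $i$. Call them *equivalent* if $h$ stays constant as $t$ varies. Monodromy preserves this equivalence relation.

*Proposition 7:* For all large $d$, each class has at most $\deg r$ elements, where $\deg r$ is the degree of $r$ on $\bar{\mathcal C}$. Moreover, monodromy induces the full symmetric group on the classes.

*Proof:* Assume $d\ge9$.

*Step 1: size of the classes.* If $h$ is constant, both $\sum_iw(p_i)\mathrm du_i$ and $\sum_iw(p_i')\mathrm du_i$ vanish on $H$ near $p$. So the ratios $w(p_i')/w(p_i)$ coincide. The $i$-th ratio depends only on $u_i$, so they equal one constant. Hence $r(p_1')=r(p_1)$, which leaves at most $\deg r$ choices for $p_1'$. Each choice determines $h$, the constant, and the germ of $w$ at every $p_i'$. By Proposition 5, it determines $p'$.

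*Step 2: double transitivity.* For $h\in G_1$, let

$$\Gamma=\{(q,q')\in\mathcal C^2:u(q')=u(q)+h\}.$$

Map $\Gamma$ to $A=G_2^2$ by $(x(q),x(q'))$, and put $\chi=w(q')/w(q)$. For generic $h$, the sets $\Sigma$ and $\Sigma-h$ are disjoint. By Propositions 2 and 5, $\Gamma$ is then connected and $\pi_1(\Gamma)$ maps onto $\pi_1(A)$. Also, $\chi$ is nonconstant for generic $h$. Indeed, constancy gives $r(q')=r(q)$, which for fixed $q$ allows finitely many $h$.

The sum map $\Gamma^2\to A$ has nonzero Jacobian where $\chi_1\ne\chi_2$. It is thus a finite covering outside a curve $B_0$, and the pullback of this covering to $\mathbb C^2$ is connected. For generic $c\in A$, the curves $B_0$ and $c-B_0$ have no common component. By Proposition 2, the generic fiber of the sum map $\Gamma^4\to A$ is irreducible. The loci removed here are proper subvarieties of $\Gamma^4$, so they contain no component of a generic fiber.

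Let $Z_h$ be the fiber of the sum map $\Gamma^d\to A$ over $(1,1)$. Its components have dimension at least $d-2$, while the locus $\chi_1=\dots=\chi_4$ has dimension $d-3$. So each component has a point where two of these four values differ. At that point, projection to the last $d-4$ factors is a submersion. Thus every component dominates $\Gamma^{d-4}$. The generic fiber of this projection is irreducible, because the sum map $\Gamma^{d-4}\to A$ is dominant. Hence $Z_h$ is irreducible, of dimension $d-2$.

As $t$ varies, a monodromy orbit of ordered inequivalent pairs sweeps out a variety of dimension $d-1$ on which $h$ is nonconstant. This variety contains a dense open part of $Z_h$ for generic $h$. Distinct orbits are disjoint, so there is at most one.

*Step 3: a double solution.* The map $\mathcal C^2\to G_2\times\mathbb C$ given by $(x_1+x_2,w_1+w_2)$ is dominant, since $r$ is nonconstant. Its image contains a dense Zariski-open set $O$. As $O$ meets every translate of $-O$, the corresponding map on $\mathcal C^4$ is onto.

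We can therefore find $p\in H$ with $W=0$ and with $r_5,\dots,r_d$ distinct. Near $p$, the locus $\mathcal F=\{W=0\}\subset H$ is smooth of dimension $d-2$. Any three of the $u_i$ are independent on it, since two of the remaining indices have different values of $r$.

We claim that $W'=\sum_iw'(p_i)$ is not identically zero on $\mathcal F$ for large $d$. If it were, differentiating would show that the points $(r_i,w''(p_i)/w_i)$ are collinear. Since three of them move independently, $w''=c_1w+c_2w'$ for some constants. Then $\phi$ is entire, $\Lambda=0$, and $w'=c_1\phi+c_2w+c_3$. So $W'=c_1+dc_3$ on $\mathcal F$. As $r$ is nonconstant, $(c_1,c_3)\ne(0,0)$, and this vanishes for at most one $d$.

Move $p$ in $\mathcal F$ so that $W'\ne0$. Exactly two solutions merge at $p$. They are inequivalent, because their nonzero shift tends to zero. The image of $\mathcal F$ is part of an irreducible hypersurface $B\subset Y$. Since $W=0$, the conormal of $B$ is $\sum_{i<d}w_i\,\mathrm dt_i$.

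*Step 4: a transposition.* We examine the other solutions as $t$ tends to a generic point of $B$. Normalize the closure of the family of solutions in $\bar{\mathcal C}^d\times Y$. Each limit $p'$ is a generic point of a divisor $\mathcal D$ that dominates $B$.

First, $p'\in\mathcal C^d$. Suppose instead that some coordinate, say $p_1'$, is a fixed removed point along $\mathcal D$. Put $v_i=u_i-u_1$; these are local coordinates on $Y$. Choose $j\ge2$ so that the ratios $w(p_i')/w(p_j')$, $i\ge2$, are regular at a generic point of $\mathcal D$. Near that point, the holomorphic form

$$\sum_{i\ge2}\frac{w(p_i')}{w(p_j')}\,\mathrm dv_i$$

is a multiple of $\mathrm du(p_1')$. It therefore vanishes on the level sets of $p_1'$, including $\mathcal D$, and is a conormal of $B$. Comparing conormals, its coefficients equal $w(p_i)/w(p_j)$.

On $\mathcal D$, however, the $i$-th coefficient is locally a function of $v_i,v_j$ alone. Above a point of $G_1$, this holds because $u(p_i')=v_i+\text{constant}$. Above an end, it follows from the leading Puiseux terms. Take $i\notin\{1,j\}$. Since $u_1,u_i,u_j$ are independent on $\mathcal F$, shifting them together gives $r_i=r_j$ identically, a contradiction.

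So $p'\in H$. If $W(p')\ne0$, then $H\to Y$ is a local isomorphism at $p'$, and a small loop around $B$ fixes the nearby solution.

If $W(p')=0$, comparing conormals shows that the ratios $w(p_i')/w(p_i)$ coincide. If their shift $h$ varied along $B$, the equations $\chi_1=\dots=\chi_d$ would confine these pairs to dimension $2<d-2$. So $h$ is constant, and the common ratio is constant as in Step 1. Shifting by $h$ then maps $H$ near $p$ onto $H$ near $p'$. The two solutions merging at $p'$ are thus equivalent to the two merging at $p$.

A small loop around $B$ therefore exchanges two classes and fixes the others. By Step 2, its conjugates give all transpositions. ∎

### D. Proof of Theorem 1(ii) and Corollary 1

*Lower bound.* Let $d$ be large, and let $n\ge N_d/\deg r$ be the number of classes. By Steps 2 and 3, monodromy is transitive on solutions. Solutions with the same $z_d$ are equivalent. So the Galois group of the minimal polynomial of $z_d$ over $\mathbb C(Y)$ maps onto the symmetric group $\mathfrak S_n$.

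Suppose $\kappa_\phi(d)\le k$, with $k\ge4$ finite. By Proposition 1, $z_d$ lies in a $k$-tower, whose generators we adjoin to $\mathbb C(Y)$. Call a finite group *small* if the alternating group $\mathfrak A_{k+1}$ is not a quotient of any subgroup. Since $\mathfrak A_{k+1}$ is simple, smallness is preserved by subgroups, quotients and extensions. We show, descending the tower, that the minimal polynomial of $z_d$ has a small group. At the top, the group is trivial.

A transcendental generator does not change this group. Now let $\theta$ be algebraic over the preceding field. If $\nabla\theta$ has entries in that field, taking the trace shows that $\theta$ belongs to it. If $\nabla\theta/\theta$ does, taking the norm shows that a power of $\theta$ belongs to it. So the Galois closure $K'$ of any algebraic step has a group that is cyclic or contained in $\mathfrak S_k$, hence small.

Over $K'$, the minimal polynomial of $z_d$ over the preceding field splits into conjugate irreducible factors. One of them has a small group by induction, so all do. Hence the whole polynomial has a small group over $K'$, and then over the preceding field.

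Thus $\mathfrak S_n$ is small and $k\ge n$. Proposition 6 gives the lower bound.

*Upper bound.* For $2\le j\le d$, let $R_j$ be the minimal polynomial of $z(u_j)$ in dimension $j$, with denominators cleared. Its degree is at most $N_j$. By analytic continuation, it vanishes at $z(u_j)$ on the whole manifold $M$ of that dimension.

At a special input, all its coefficients may vanish. In that case, replace $R_j$ by a partial derivative in the variables $z(t_i)$, of least order among those that are nonzero there. Differentiating the identity $R_j=0$ shows that $z(u_j)$ is still a root.

**Algorithm 1** Exact projection for a potential of algebraic type.

1. Sort $y_1\ge\dots\ge y_d$, and take $u_+-y_1$ as a candidate for $\nu^\star$.
2. For $j=2,\dots,d$, list the roots of $R_j$ at $t_i=y_i-y_j$.
3. For each root $\zeta$, add as candidates all $\nu$ with $z(y_j+\nu)=\zeta$ and $y_1+\nu\in[\phi^{-1}(1/d),u_+]$.
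4. Return $(\phi(y_i+\nu))_i$ for the candidate that satisfies (1).

The support of $x^\star$ consists of the $j$ largest coordinates for some $j$, so $\nu^\star$ is among the finitely many candidates. Evaluating $\phi$ is allowed because it is $a$-closed. Hence

$$\kappa_\phi(d)\le\max(4,a,N_2,\dots,N_d)=O(d^\beta a^d),$$

which completes the proof of Theorem 1. ∎

*Proof of Corollary 1:* Polynomial time implies polynomial root degree. By Theorem 1, $\phi$ is of algebraic type with $a=1$. Then $\bar{\mathcal C}$ is the $z$-line, so $G_2$ is not elliptic, and $\phi$ or $e^{\mu\phi}$ is rational in $z$.

Conversely, for such a potential, (1) on a given support sets a sum or product of at most $d$ rational functions equal to a constant. Clearing denominators takes polynomial time and gives an equation of degree $O(d)$. It is nontrivial for the true support, by monotonicity. Algorithm 1 can use these equations in place of the $R_j$, skipping any trivial ones. ∎

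## V. Conclusion

We determined the growth of the polynomial degree needed for exact Bregman projection onto the simplex, for every real-analytic potential. Bounded degree, as in [13], occurs precisely for polynomials in $u$ and Laurent polynomials in one exponential. Polynomial time extends to rational functions of these variables and their logarithms. Every other analytic potential needs exponential degree, or has no exact algorithm in large dimension.

These bounds concern exact computation and do not limit approximate methods such as bisection. Two questions remain open. The first is the classification for piecewise analytic potentials. The second is how the answer changes when $\phi$ and $\phi^{-1}$ are supplied as oracles even if they are not defined by quadratures.
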